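# Design-Based Inference for Spatial Experiments from a Single Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the large-sample theory of Wang, Samii, Chang and Aronow for spatial experiments with interference of unknown form. Their main result is that the Horvitz–Thompson and Hajek estimators of the average marginalized effect are asymptotically normal, and that two variance estimators, including Conley's spatial HAC estimator, yield conservative confidence intervals. We give a short, self-contained proof under the same assumptions. One counting argument shows that the quadratic form behind the HAC estimator concentrates. This bound justifies both variance estimators, and it also yields normality after a single Taylor expansion. No central limit theorem is imported. We then let neighborhoods grow with the sample, and we recover the authors' result on decaying interference under weaker conditions.

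## 1 Introduction

Suppose that a conservation program is allocated by lottery among the villages of a region, and that forest loss is recorded across the whole map. The loss near one village may respond to the assignments of several others, in ways the researcher cannot specify. Wang, Samii, Chang and Aronow (2025), henceforth WSCA, show that a familiar procedure still works. One averages the outcome over a circle around each village and regresses these averages on treatment. Standard errors come from the spatial heteroskedasticity and autocorrelation consistent (HAC) estimator of Conley (1999), or from an estimator of Sävje, Aronow and Hudgens (2021).

Their proof has two separate halves. Normality comes from a central limit theorem for dependency graphs (Ogburn et al., 2024), which is proved by Stein's method. The variance estimators are analyzed by expanding over the treatment states of pairs of nodes, with the key concentration step referred to Aronow and Samii (2017). Written out in full, this route must solve Stein's equation and bound its solution, control fourth-order terms once in each half, and match the expansions term by term.

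We show that the second half, suitably stated, already contains the first. The HAC estimator is a quadratic form in the regression scores. The same kind of form appears when one differentiates the characteristic function of the sum of the scores. Its concentration, which we need for the standard errors in any case, therefore forces the limit to be normal. The whole proof rests on one variance bound, Lemma A.1, and no variance is ever expanded in potential outcomes. Beyond elementary inequalities, it uses only Slutsky's lemma and Lévy's continuity theorem.

Three lines of earlier work bear on this proof. First, the device of deleting a neighborhood from a sum is due to Stein (1972). Its use with characteristic functions is due to Tikhomirov (1980) and Bolthausen (1982). Lemma A.3 is their argument in its simplest case, and we claim no novelty for it in isolation. Our contribution is to reduce all of WSCA's inferential result to the one estimate that this argument needs.

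Second, Leung (2022) and Gao and Ding (2025) treat HAC estimators as quadratic forms in network experiments, and they identify the bias term in (8) below. Gao and Ding's analysis of the Hajek estimator is the closest to ours. Both papers take normality from Kojevnikov, Marmer and Song (2021) and prove variance consistency separately. Chin (2018) likewise imports bounds from Stein's method (see Ross, 2011).

Third, there are other routes to normality. Choi (2023) and Loomba and Eckles (2026) apply martingale central limit theorems under interference. That route requires concentration of a quadratic variation, which is a different object from the HAC form. The cumulant method of Janson (1988) requires bounds of every order. The proof here needs neither.

Sections 2–4 recall the setting and assumptions, Section 5 states the main result, and Section 6 gives two extensions. Appendix A is the complete proof of the main result. Appendix B is needed only for the extensions.

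## 2 Setting

There are $N$ intervention nodes, which may be points or polygons. Nodes $i$ and $j$ are at distance $d_{ij}=d_{ji}\ge0$, with $d_{ii}=0$. The assignment vector is $Z\in\{0,1\}^N$. Each location $x$ has fixed potential outcomes $Y_x(z)$, so that $Z$ is the only source of randomness.

Fix a distance $d$ and an associated set $\Omega_d$ of distances, describing a circle, donut or disk. The *circle average* at node $i$ is
$$
\mu_i(z)=\frac{\int_{d_i(x)\in\Omega_d}Y_x(z)\,\mathrm d\zeta}{\int_{d_i(x)\in\Omega_d}\mathrm d\zeta},
$$
where $d_i(x)$ is the distance from $x$ to the node and $\zeta$ is a measure on locations. We observe $\mu_i=\mu_i(Z)$. As in WSCA, all results are pointwise in $d$. We suppress $d$ and $N$ in the notation, and limits are taken as $N\to\infty$.

## 3 Defining the marginal effect

For $a\in\{0,1\}$, let $\mu_i(a,Z_{-i})$ be the circle average when node $i$ is set to $a$ and the other nodes follow the design. Put
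$$
\tau_i=\mathrm E\,\mu_i(1,Z_{-i})-\mathrm E\,\mu_i(0,Z_{-i}),\qquad m_a=\frac1N\sum_i\mathrm E\,\mu_i(a,Z_{-i}).
$$
The *average marginalized effect* (AME) is $\tau=N^{-1}\sum_i\tau_i=m_1-m_0$. We write $\delta_i=\tau_i-\tau$ for the centered node-level effects.

## 4 Inferential assumptions

The following conditions are those of WSCA.

**C1 (Bernoulli design).** The $Z_i$ are independent Bernoulli($p$) variables, for a fixed $p\in(0,1)$.

**C2 (Bounded potential outcomes).** There is a constant $b$ such that $|Y_x(z)|<b$ for all $x$, $z$ and $N$.

Let $A_i$ consist of $i$ and every node $k$ such that switching $z_k$ changes $\mu_i(z)$ for some $z$. Switching the remaining coordinates one at a time shows that $\mu_i(z)$ depends only on $(z_k)_{k\in A_i}$. WSCA's dependence indicator $s_{ij}(d)$ vanishes exactly when $A_i$ and $A_j$ are disjoint.

**C3 (Local interference).** There is $h=h(d)$, not depending on $N$, such that $A_i\cap A_j=\emptyset$ whenever $d_{ij}>h$.

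**C4 (Intervention node spacing).** For each $s$, the quantity $\max_i|\{j:d_{ij}\le s\}|$ is bounded in $N$.

Define
$$
\mathcal B_i=\{j:d_{ij}\le h\},\qquad c_i=|\mathcal B_i|,\qquad c=\max_ic_i.
$$
By C4, $c=O(1)$. Let $K$ be the matrix with entries $K_{ij}=1\{j\in\mathcal B_i\}$, and let $\Lambda=\operatorname{diag}(c_1,\dots,c_N)$. Both are symmetric and have nonnegative entries, with row sums at most $c$.

## 5 Estimation and inference

Let $N_a$ be the number of nodes in arm $a$, and let $\hat m_a$ be the mean of $\mu_i$ over that arm. The probability of an empty arm tends to zero, so any convention may be used on that event. Define the weights
$$
w_i=\frac{Z_i}{p}-\frac{1-Z_i}{1-p},\qquad \hat w_i=\frac{NZ_i}{N_1}-\frac{N(1-Z_i)}{N_0}.
$$
The Horvitz–Thompson and Hajek estimators are
$$
\hat\tau_{\rm HT}=\frac1N\sum_iw_i\mu_i,\qquad \hat\tau_{\rm HA}=\frac1N\sum_i\hat w_i\mu_i=\hat m_1-\hat m_0.
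$$
WSCA's main result consists of the next four propositions.

**Proposition 1 (Unbiasedness).** *Under C1, $\mathrm E\,\hat\tau_{\rm HT}=\tau$.*

**Proposition 2 (Normality of the Horvitz–Thompson estimator).** *Suppose that C1–C4 hold and $\liminf N\operatorname{Var}(\hat\tau_{\rm HT})>0$. Then*
$$
(\hat\tau_{\rm HT}-\tau)\big/\sqrt{\operatorname{Var}(\hat\tau_{\rm HT})}\xrightarrow{d}\mathcal N(0,1).
$$

For the Hajek estimator, define the errors, residuals and scores
$$
e_i=\mu_i-m_{Z_i},\qquad \hat e_i=\mu_i-\hat m_{Z_i},\qquad U_i=w_ie_i,
$$
and put $\sigma^2=\operatorname{Var}(\sum_iU_i)$. WSCA's asymptotic variance is the variance of the linearization $\tau+N^{-1}\sum_iU_i$. That is, $\operatorname{AVar}(\hat\tau_{\rm HA})=\sigma^2/N^2$.

**Proposition 3 (Normality of the Hajek estimator).** *Suppose that C1–C4 hold and $\liminf N\operatorname{AVar}(\hat\tau_{\rm HA})>0$. Then*
$$
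(\hat\tau_{\rm HA}-\tau)\big/\sqrt{\operatorname{AVar}(\hat\tau_{\rm HA})}\xrightarrow{d}\mathcal N(0,1).
$$

The Hajek estimator is the slope in the regression of $\mu_i$ on $(1,Z_i)$. If $X$ is the design matrix, the second row of $(X'X)^{-1}X'$ is $\hat w'/N$. Conley's sandwich estimator for the slope, with the uniform kernel and cutoff $h$, is therefore the first expression below. The second is the Sävje–Aronow–Hudgens (SAH) estimator.
$$
\hat V_{\rm HAC}=\frac1{N^2}\sum_{i,j}K_{ij}(\hat w_i\hat e_i)(\hat w_j\hat e_j),\qquad
\hat V_{\rm SAH}=\frac1{N^2}\sum_ic_i(w_i\hat e_i)^2. \tag{1}
$$
The HAC interval requires one more condition.

**C5 (Homophily in treatment effects).** $\delta'K\delta\ge0$.

**Proposition 4 (Coverage).** *Assume the hypotheses of Proposition 3. Let $\alpha\in(0,1)$, and let $z_{1-\alpha/2}$ be the standard normal quantile. Then*
$$
\liminf_{N\to\infty}\ \Pr\Big(\hat V>0\ \text{ and }\ |\hat\tau_{\rm HA}-\tau|\le z_{1-\alpha/2}\sqrt{\hat V}\Big)\ge1-\alpha
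$$
*holds (i) for $\hat V=\hat V_{\rm SAH}$, and (ii) under C5, for $\hat V=\hat V_{\rm HAC}$.*

WSCA write "lim" in this statement. We read it as a lower limit, since the assumptions do not make the coverage probabilities converge.

## 6 Extensions

### 6.1 Growing neighborhoods

WSCA leave for later study the case in which $h$ and $c$ increase with $N$. The same proof covers it.

**Proposition 5.** *Assume C1–C3, with $h$ allowed to depend on $N$. In Propositions 3 and 4, C4 and the variance lower bound may together be replaced by $Nc^2/\sigma^3\to0$. The same holds in Proposition 2, with $N^2\operatorname{Var}(\hat\tau_{\rm HT})$ in place of $\sigma^2$.*

If $\sigma^2$ is at least of order $N$, it suffices that $c=o(N^{1/4})$. This is Chin's (2018) condition for normality of the Horvitz–Thompson estimator. If $\sigma^2$ is of order $Nc$, then $c=o(N)$ suffices.

### 6.2 Interference that decays with distance

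WSCA also replace the hard cutoff in C3 by near-epoch dependence, using a central limit theorem of Jenish and Prucha (2012). Let $\mathcal F_i(s)$ be the $\sigma$-field generated by $\{Z_k:d_{ik}\le s\}$.

**C6 (Decaying interference).** The $d_{ij}$ satisfy the triangle inequality. There are constants $C$ and $\lambda>2$ such that, for all $N$, $i$ and $s\ge0$,
$$
|\{j:d_{ij}\le s\}|\le C(1+s)^2,\qquad \|\mu_i-\mathrm E[\mu_i\mid\mathcal F_i(s)]\|_2\le C(1+s)^{-\lambda}.
$$

**C7 (Kernel, bandwidth and homophily).** The kernel $\kappa$ is bounded, vanishes on $(1,\infty)$, and is continuous at zero with $\kappa(0)=1$. The bandwidth satisfies $b_N\to\infty$ and $b_N=o(N^{1/4})$. The matrix $L_{ij}=\kappa(d_{ij}/b_N)$ satisfies $\liminf\delta'L\delta/N\ge0$.

**Proposition 6.** *Under C1, C2, C6 and $\liminf\sigma^2/N>0$, the conclusion of Proposition 3 holds. If C7 also holds, then so does the coverage bound of Proposition 4 for $\hat V_{\rm HAC}$ computed with $L$ in place of $K$.*

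WSCA's version requires $\lambda>4$, $b_N=o(N^{1/6})$, and a kernel that is Lipschitz at zero.

## 7 Conclusion

Under local interference, the normal approximation and the validity of the standard errors have a common source: quadratic forms that join only neighboring nodes have variance $O(N)$. This fact gives WSCA's main result in full. We have not revisited their efficiency comparison or their results on estimated propensity scores.

# Appendix

## A Analytical Results

We assume C1–C4 throughout, except that Proposition 1 uses only C1.

### A.1 The Variance Bound

Call a random vector $f=(f_1,\dots,f_N)'$ *local* if each $f_i$ is a function of $(Z_k)_{k\in A_i}$ and $|f_i|\le M$, for a constant $M$ not depending on $i$ or $N$. The vectors $U$, $(w_i\mu_i)$ and $(1\{Z_i=a\}e_i)$ are local, and centering preserves locality.

By C1 and C3, $f_i$ is independent of the whole family $(f_j)_{j\notin\mathcal B_i}$. In particular,
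$$
\operatorname{Var}\Big(\sum_if_i\Big)=\sum_{i,j}K_{ij}\operatorname{Cov}(f_i,f_j)=\mathrm E[f'Kf]-(\mathrm Ef)'K(\mathrm Ef). \tag{2}
$$

**Lemma A.1.** *If $f$ is local, then $\sum_if_i$, $f'Kf$ and $f'\Lambda f$ each have variance $O(N)$.*

*Proof.* Each has the form $f'Gg$, where $G\in\{I,K,\Lambda\}$ and $g$ is $f$ or the vector of ones. Take $M\ge1$, and let $r\le c$ be the largest row sum of $G$.

The products $f_ig_j$ and $f_kg_l$ depend on disjoint sets of assignments unless $k$ or $l$ lies in $\mathcal B_i\cup\mathcal B_j$. For fixed $(i,j)$, this set has at most $2c$ elements, so the exceptional pairs have total weight $\sum G_{kl}\le4cr$. Each covariance is at most $M^4$, and $\sum_{i,j}G_{ij}\le Nr$. Hence
$$
\operatorname{Var}(f'Gg)\le4M^4Ncr^2. \tag{3}
$$
This is $O(N)$. ∎

### A.2 Results on the Horvitz–Thompson and Hajek Estimators

*Proof of Proposition 1.* Conditioning on $Z_i$ gives $\mathrm E[w_iF(Z)]=\mathrm EF(1,Z_{-i})-\mathrm EF(0,Z_{-i})$ for any function $F$. Thus
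$$
\mathrm E[w_i\mu_i]=\tau_i,\qquad \mathrm EU_i=\tau_i-(m_1-m_0)=\delta_i. \tag{4}
$$
Average the first identity over $i$. ∎

**Lemma A.2.** *Let $\hat U$ be either of the vectors $(\hat w_i\hat e_i)$ and $(w_i\hat e_i)$. Then*
$$
N(\hat\tau_{\rm HA}-\tau)=\sum_iU_i+O_p(1),\qquad \max_i|\hat U_i-U_i|=O_p(N^{-1/2}).
$$

*Proof.* The sum $T_a=\sum_i1\{Z_i=a\}e_i$ has mean zero by the definition of $m_a$. By Lemma A.1 it is $O_p(\sqrt N)$. Since $N_a$ is binomial, $N/N_a=1/\Pr(Z_1=a)+O_p(N^{-1/2})$. The first claim now follows from the exact identities
$$
\hat m_a-m_a=\frac{T_a}{N_a},\qquad \sum_iU_i=\frac{T_1}{p}-\frac{T_0}{1-p}. \tag{5}
$$
The same facts show that $\hat e_i-e_i=m_{Z_i}-\hat m_{Z_i}$ and $\hat w_i-w_i$ are $O_p(N^{-1/2})$, uniformly in $i$. As $w_i$ and $e_i$ are bounded, the second claim follows. ∎

### A.3 Results on Asymptotic Distribution

**Lemma A.3.** *Let $f$ be local, and suppose that $\sigma_f^2=\operatorname{Var}(\sum_if_i)$ satisfies $\liminf\sigma_f^2/N>0$. Then $W=\sum_i(f_i-\mathrm Ef_i)/\sigma_f$ converges in distribution to $\mathcal N(0,1)$.*

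*Proof.* We may assume $\mathrm Ef=0$. Write $\iota=\sqrt{-1}$ and put
$$
R_i=\frac1{\sigma_f}\sum_{j\in\mathcal B_i}f_j,\qquad Q=\sum_i\frac{f_i}{\sigma_f}R_i=\frac{f'Kf}{\sigma_f^2}.
$$
Thus $Q$ is the normalized HAC form of $f$. It has mean $1$ by (2) and variance $O(1/N)$ by Lemma A.1, so $\mathrm E|Q-1|\to0$.

Each $f_i$ has mean zero and is independent of $W-R_i$. Using $|e^{-\iota x}-1+\iota x|\le x^2/2$ and $|R_i|\le Mc/\sigma_f$, we obtain
$$
0=\sum_i\mathrm E\Big[\frac{f_i}{\sigma_f}\,e^{-\iota tR_i}e^{\iota tW}\Big]
=\mathrm E\big[(W-\iota tQ)e^{\iota tW}\big]+O\Big(\frac{t^2Nc^2}{\sigma_f^3}\Big). \tag{6}
$$
The remainder is $O(t^2N^{-1/2})$, and replacing $Q$ by $1$ costs at most $|t|\,\mathrm E|Q-1|$. Hence the function $H(t)=e^{t^2/2}\,\mathrm Ee^{\iota tW}$ satisfies
$$
H'(t)=\iota e^{t^2/2}\,\mathrm E\big[(W-\iota t)e^{\iota tW}\big]\to0
$$
uniformly on bounded intervals. Since $H(0)=1$, we get $H(t)\to1$, that is, $\mathrm Ee^{\iota tW}\to e^{-t^2/2}$. Lévy's continuity theorem completes the proof. ∎

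*Proof of Propositions 2 and 3.* Proposition 2 is Lemma A.3 for $f_i=w_i\mu_i$, with the mean given by (4). For Proposition 3, take $f=U$, whose sum has mean $\sum_i\delta_i=0$. By Lemma A.2,
$$
N(\hat\tau_{\rm HA}-\tau)/\sigma=\sum_iU_i/\sigma+o_p(1).
$$
Apply Lemma A.3 and Slutsky's lemma. ∎

### A.4 Variance Estimation

*Proof of Proposition 4.* By (1), each estimator has the form $N^2\hat V=\hat U'G\hat U$, with $\hat U$ as in Lemma A.2. Here $G=K$ for HAC and $G=\Lambda$ for SAH. Since $G$ is symmetric,
$$
|\hat U'G\hat U-U'GU|\le\Big(\sum_{i,j}|G_{ij}|\Big)\max_i|\hat U_i-U_i|\,\max_j|\hat U_j+U_j|. \tag{7}
$$
The first factor is at most $Nc$, so the right side is $O_p(\sqrt N)$ by Lemma A.2. Lemma A.1 then gives
$$
N^2\hat V=\mathrm E[U'GU]+O_p(\sqrt N).
$$

In both cases this expectation is at least $\sigma^2$. For HAC, (2), (4) and C5 give
$$
\mathrm E[U'KU]=\sigma^2+\delta'K\delta\ge\sigma^2. \tag{8}
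$$
For SAH, the symmetry of $K$ and (2) give
$$
\mathrm E[U'\Lambda U]=\sum_{i,j}K_{ij}\frac{\mathrm EU_i^2+\mathrm EU_j^2}{2}\ge\sum_{i,j}K_{ij}\operatorname{Cov}(U_i,U_j)=\sigma^2.
$$

Therefore $N^2\hat V/\sigma^2\ge1-o_p(1)$. For any $\varepsilon\in(0,1)$, we have $N^2\hat V\ge(1-\varepsilon)^2\sigma^2>0$ with probability tending to one. By Proposition 3, the lower limit of the coverage probability is at least $2\Phi\big((1-\varepsilon)z_{1-\alpha/2}\big)-1$, where $\Phi$ is the standard normal distribution function. Let $\varepsilon\downarrow0$. ∎

This completes the proof of the main result.

## B Results for the Extensions

### B.1 Proof of Proposition 5

We retain the factors of $c$ in Appendix A. By (3), a local sum has variance $O(Nc)$, and the two quadratic forms have variance $O(Nc^3)$. The estimates change as follows.

- In Lemma A.2, $T_a=O_p(\sqrt{Nc})$. By (5), the linearization error is $O_p(\sqrt c)$ and $\max_i|\hat U_i-U_i|=O_p(\sqrt{c/N})$.
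- In Lemma A.3 with $f=U$, we have $\mathrm E|Q-1|=O(\sqrt{Nc^3}/\sigma^2)$, and (6) holds as written.
- By (7) and $c\le N$, we have $N^2\hat V=\mathrm E[U'GU]+O_p(\sqrt{Nc^3})$.

The proofs therefore go through provided that $\eta=Nc^2/\sigma^3$, $\sqrt{Nc^3}/\sigma^2$ and $\sqrt c/\sigma$ all tend to zero. The first does so by assumption. Since $\sigma^2=O(Nc)$,
$$
\frac{\sqrt{Nc^3}}{\sigma^2}=\eta\,\frac{\sigma}{\sqrt{Nc}}=O(\eta),\qquad \frac{\sqrt c}{\sigma}\le\frac c\sigma=\eta\,\frac{\sigma^2}{Nc}=O(\eta).
$$
For Proposition 2, use the same bounds in Lemma A.3 with $f_i=w_i\mu_i$. ∎

### B.2 Proof of Proposition 6

We measure dependence by resampling one assignment at a time, and we approximate by local vectors. Both ideas follow Wu (2005) and El Machkouri, Volný and Wu (2013); see Jiang et al. (2025) for networks.

Let $\Delta_kF$ be the change in $F(Z)$ when $Z_k$ is replaced by an independent copy. We use the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986). Under C1, every real function $F$ of $Z$ satisfies
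$$
\operatorname{Var}F\le\tfrac12\sum_k\|\Delta_kF\|_2^2.
$$

Put $\psi(s)=(1+s)^{-\lambda}$ and $\rho(s)=\sup_{N,k}\sum_i\psi(\max\{s,d_{ik}\})$. Group the nodes according to the integer $n\ge0$ for which
$$
2^n\le\frac{1+\max\{s,d_{ik}\}}{1+s}<2^{n+1}.
$$
By C6, $\rho(s)\le4C(1+s)^{2-\lambda}\sum_{n\ge0}2^{(2-\lambda)n}$. Thus $\rho(0)<\infty$ and $\rho(s)\to0$ as $s\to\infty$.

**Approximation.** Let $f_i$ be $U_i$ or $1\{Z_i=a\}e_i$, and set $f_i^s=\mathrm E[f_i\mid\mathcal F_i(s)]$. Each $f_i$ is affine in $\mu_i$, with bounded coefficients that depend only on $Z_i$. So C6 gives $\|f_i-f_i^s\|_2=O(\psi(s))$.

For $u<d_{ik}$ we have $\Delta_kf_i^u=0$, and hence $\|\Delta_kf_i\|_2\le2\|f_i-f_i^u\|_2$. Letting $u\uparrow d_{ik}$ gives the first bound below, which is trivial if $d_{ik}=0$:
$$
\|\Delta_kf_i\|_2=O(\psi(d_{ik})),\qquad \|\Delta_k(f_i-f_i^s)\|_2=O\big(\psi(\max\{s,d_{ik}\})\big). \tag{9}
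$$
The second bound reduces to the first when $d_{ik}>s$. Otherwise its left side is at most $2\|f_i-f_i^s\|_2$. The Efron–Stein and triangle inequalities now give, uniformly in $s$,
$$
\operatorname{Var}\sum_if_i=O(N),\qquad \operatorname{Var}\sum_i(f_i-f_i^s)=O(N\rho(s)^2). \tag{10}
$$
In particular $T_a=O_p(\sqrt N)$, so Lemma A.2 continues to hold.

**Normality.** Let $S=\sum_iU_i$ and $S^s=\sum_iU_i^s$. Both have mean zero. Write $\sigma_s^2=\operatorname{Var}S^s$. By (10), uniformly for large $N$,
$$
|\sigma_s-\sigma|\le\|S-S^s\|_2=O(\sigma\rho(s)).
$$
For all large $s$, it follows that $\sigma_s\ge\sigma/2$ and $\|S/\sigma-S^s/\sigma_s\|_2=O(\rho(s))$.

For fixed $s$, the vector $U^s$ is local with respect to the sets $\{k:d_{ik}\le s\}$. These are disjoint when $d_{ij}>2s$, and neighborhoods of radius $2s$ have bounded size. Lemmas A.1 and A.3 use nothing else about the sets $A_i$, so $S^s/\sigma_s\xrightarrow{d}\mathcal N(0,1)$. Hence
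$$
\limsup_N\big|\mathrm Ee^{\iota tS/\sigma}-e^{-t^2/2}\big|=O(|t|\rho(s)).
$$
Letting $s\to\infty$ and applying Lemma A.2 gives the first claim.

**Coverage.** The absolute row sums of $L$ are $O(b_N^2)$. By (7), $N^2\hat V_{\rm HAC}=U'LU+O_p(\sqrt N\,b_N^2)$. Since $L$ is symmetric and $U$ is bounded,
$$
|\Delta_k(U'LU)|\le O(b_N^2)\sum_i|\Delta_kU_i|.
$$
By (9) and the Efron–Stein inequality, $\operatorname{Var}(U'LU)=O(Nb_N^4)$. As $b_N=o(N^{1/4})$, we obtain
$$
N^2\hat V_{\rm HAC}=\mathrm E[U'LU]+o_p(N)=\sigma^2+\delta'L\delta+\sum_{i,j}(L_{ij}-1)\operatorname{Cov}(U_i,U_j)+o_p(N).
$$

When $u=d_{ij}/3>0$, the variables $U_i^u$ and $U_j^u$ are independent. Thus $|\operatorname{Cov}(U_i,U_j)|=O(\psi(u))=O(\psi(d_{ij}))$, and this bound is trivial when $d_{ij}=0$. Splitting the last sum at $d_{ij}=s$ bounds its absolute value by
$$
O(N)\Big(\sup_{0\le x\le s/b_N}|\kappa(x)-1|+\rho(s)\Big).
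$$
Letting $N\to\infty$ and then $s\to\infty$ shows that the sum is $o(N)$. By C7, $N^2\hat V_{\rm HAC}/\sigma^2\ge1-o_p(1)$. Coverage follows as in the last paragraph of Section A.4. ∎
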